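# An optimal-order halfspace-relaxation projection method for split feasibility problems that are feasible or have a Lagrange multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split feasibility problem (SFP) asks for $x\in C$ with $Ax\in Q$. Qu and Xiu proved that a halfspace-relaxation projection method converges when such a point exists, and asked about the infeasible case. We give a method for both cases. The sets are described by finitely many convex functions in Hilbert spaces, with subgradients bounded on bounded sets. We assume that the gap $d=\min\{\|y-Ax\|:x\in C,\ y\in Q\}$ is attained and that this minimization has a Lagrange multiplier, which is automatic for a feasible problem. The outer iterates then converge in norm to the least-squares solution nearest to the starting point. Accuracy $\eta$ in the residual and the constraint values costs $O(1/\sqrt{\eta(d+\eta)})$ products with $A$ and $A^*$. In the same run, each constraint whose subgradient is $\nu$-Hölder on bounded sets ($0\le\nu\le1$) is evaluated $O(\eta^{-2/(1+3\nu)})$ times. The method uses no problem constants. Each of these orders is optimal for deterministic methods in high dimension.

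*Keywords:* Split feasibility problem; Halfspace-relaxation projection method; Infeasible case; Norm convergence; Oracle complexity

## 1. Introduction

A treatment plan in intensity-modulated radiation therapy must respect restrictions on the beamlet intensities and on the dose they produce. The dose depends on the intensities through a large matrix, and the restrictions often conflict. A planning method should therefore use few matrix-vector products, and it should return a best compromise when no plan meets every requirement.

The underlying model is the split feasibility problem (SFP) of Censor and Elfving [5]. Given nonempty closed convex sets $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ in real Hilbert spaces and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, one seeks $x\in C$ with $Ax\in Q$.

Byrne's CQ algorithm [4] finds a least-squares solution in finite dimensions when one exists, but it needs exact projections onto $C$ and $Q$. Yang [19] replaced these sets by halfspaces built from subgradients, following Fukushima [8]. Qu and Xiu [17] applied this relaxation to the minimization of $\|y-Ax\|^2$ over $C\times Q$. Their Theorem 4.1 states that the iterates converge, in finite dimensions, if the SFP is feasible. It gives no rate, and the infeasible case is left as a question. Li [13] later improved the step lengths. Under Slater's condition, relaxed projection methods with diminishing steps, such as [2], also apply to infeasible problems.

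The closest quantitative results come from general convex programming. Building on accelerated level methods [6,11], Deng, Lan and Lin [7] obtained the order $\varepsilon^{-2/(1+3\nu)}$ for problems with functional constraints, without knowledge of the smoothness. They use a common exponent $\nu$, evaluate all functions together, and assume a bounded domain when the optimal value is unknown. Gradient sliding [12] separates the evaluation counts for the terms of a *sum*. Wu, Ouyang, Zhang and Luo [18] made it parameter-free for two terms, one of them smooth. Nguyen and Gasnikov [16] used recursive sliding for any number of Hölder-smooth terms, with parameters and an ordering determined by the Hölder constants.

This paper presents a halfspace-relaxation method with the following features. They hold under assumptions (H1) and (H2) of Section 2, which include all problems covered by [17, Theorem 4.1].

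1. The outer iterates converge in norm to the nearest least-squares solution. The sets may be unbounded, and it need not be known whether the SFP is feasible.
2. Accuracy $\eta$ costs $O(1/\sqrt{\eta(d+\eta)})$ products, where $d$ is the unknown gap, however nonsmooth the constraints are.
3. Each constraint is evaluated a number of times determined by its own smoothness. All counts have optimal order in the same run, with no logarithmic factor.
4. No problem constant is required. If $C$ and $Q$ are each given by one inequality, every projection is onto at most six halfspaces.

For comparison, consider any deterministic method that makes a product with every subgradient evaluation, as those of [7,17,19] do. By Proposition 5.1, it needs $\Omega(\eta^{-2})$ products for nonsmooth constraints in the worst case. The new method needs $O(\eta^{-1})$ if $d=0$, and $O(\eta^{-1/2})$ for a fixed $d>0$.

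Several ingredients are borrowed. Projecting a fixed point onto a few halfspaces is due to Haugazeau [10]; see also [1]. Combining this with accelerated averaging comes from [6,11], and adapting to the smoothness by backtracking is in the spirit of [15]. The main addition here is to give each function its own dyadic step size, which it refines independently of the others. We also use a level search that yields norm convergence at no loss in order.

Section 2 states the reformulation and the assumptions. Section 3 studies the relaxed projection procedure. Section 4 contains the algorithm and the main theorem. Section 5 gives matching lower bounds, and Section 6 concludes.

## 2. A least-squares reformulation for the SFP

Write $z=(x,y)\in Z=\mathcal H_1\times\mathcal H_2$, $\Omega=C\times Q$ and $Bz=y-Ax$, so that $\|B\|^2=1+\|A\|^2$. Up to a factor $2$, the reformulation of [17] is

$$
\text{minimize } f(z)=\|Bz\|^2\quad\text{subject to } z\in\Omega. \tag{1}
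$$

Let $\Omega^*$ be its solution set and let $d^2$ be its optimal value, with $d\ge0$. If $(x,y)\in\Omega^*$, then $x$ minimizes $\operatorname{dist}(Ax,Q)$ over $C$, and $x$ solves the SFP when $d=0$. We assume the following throughout.

**(H1)** $\Omega=\{z: c_i(z)\le0,\ i=1,\dots,p\}$, where each $c_i:Z\to\mathbb R$ is convex and continuous, with subgradients bounded on bounded sets. An *evaluation* of $c_i$ returns its value and one subgradient.

**(H2)** $\Omega^*\neq\emptyset$, and there is $\lambda\ge0$ such that

$$
\|Bz\|+\lambda\max\{0,c_1(z),\dots,c_p(z)\}\ge d\qquad\text{for all } z\in Z. \tag{2}
$$

Fix a starting point $z^0$, and put $z^*=P_{\Omega^*}(z^0)$ and $R=\|z^0-z^*\|$. We call $z$ an *$\eta$-solution* if

$$
\big|\,\|Bz\|-d\,\big|\le\eta\quad\text{and}\quad c_i(z)\le\eta\ \text{ for all } i .
$$

**Remark 2.1.** (i) The boundedness in (H1) is automatic in finite dimensions. If the SFP is feasible, (H2) holds with $\lambda=0$. Thus the setting of [17] is a special case, with $p=1$.

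(ii) Condition (2) also holds if $c_i(\hat z)\le-\sigma<0$ for some $\hat z$ and all $i$. Indeed, if $\max_i c_i(z)=\mu>0$, then $(\sigma z+\mu\hat z)/(\sigma+\mu)\in\Omega$. Convexity gives (2) with $\lambda=(\|B\hat z\|-d)/\sigma$.

Let $\nu\in[0,1]$ and $M\ge0$. A convex function $g$ with subgradient selection $\xi$ is *$(\nu,M)$-regular* on a set $V$ if

$$
g(v)-g(u)-\langle\xi(u),v-u\rangle\le M\|v-u\|^{1+\nu}\qquad\text{for all }u,v\in V. \tag{3}
$$

This holds if $\xi$ is $\nu$-Hölder on $V$ with constant $M$. By (H1), each $c_i$ is regular with $\nu=0$ on every ball. The function $f$ is $(1,\|B\|^2)$-regular on $Z$, and evaluating it costs one product with $A$ and one with $A^*$.

The method of [17] cannot be carried over to the infeasible case unchanged.

**Example 2.1.** Let $A=1$, $C=(-\infty,-1]$, $Q=[1,\infty)$ and $c(x,y)=\max\{x+1,1-y\}$. Take as subgradient the gradient of an active piece. Both (H1) and (H2) hold.

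We use the notation of [17, Algorithm 1]. The gradient of $\frac12(y-x)^2$ is $2$-Lipschitz, so the line search gives $\alpha_k\in[\underline\alpha,\gamma]$ for some $\underline\alpha>0$. Each halfspace restricts only one coordinate, and therefore

$$
\|z^k-\bar z^k\|\ge\max\{c(z^k),\ \underline\alpha|y^k-x^k|\}\ge\min\{\tfrac12,\underline\alpha\}.
$$

The update rule gives $\|z^{k+1}-z^k\|\ge\theta\rho\|z^k-\bar z^k\|/(1+2\gamma)$. So the sequence fails to converge for every starting point and all admissible parameters.

The following standard argument will give norm convergence.

**Lemma 2.1.** *Suppose that $\langle z^k-z^0,z^k-z^*\rangle\le0$ for all large $k$, that $\limsup_k f(z^k)\le d^2$, and that $\limsup_k c_i(z^k)\le0$ for all $i$. Then $z^k\to z^*$ in norm.*

**Proof.** The first hypothesis can be written as

$$
\|z^k-z^*\|^2\le\langle z^0-z^*,z^k-z^*\rangle .
$$

Hence $\{z^k\}$ is bounded. By weak lower semicontinuity, its weak cluster points lie in $\Omega^*$. Since $z^*=P_{\Omega^*}(z^0)$, the upper limit of the right-hand side is at most zero. $\square$

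## 3. Relaxed projection with independent step sizes

In this section $X$ is a real Hilbert space and $a\in X$ is fixed. The functions $g_0,\dots,g_p$ are convex and continuous, with subgradient selections $\xi_i$. We suppose that

$$
S=\{v: g_i(v)\le0,\ i=0,\dots,p\}\neq\emptyset,
$$

and that each $g_i$ is $(\nu_i,M_i)$-regular on the closed ball of radius $D=\operatorname{dist}(a,S)$ about $a$. The numbers $D,\nu_i,M_i$ enter only the analysis.

We use two kinds of halfspaces, either of which may be all of $X$:

$$
H_i(u)=\{v:g_i(u)+\langle\xi_i(u),v-u\rangle\le0\},\qquad W(w)=\{v:\langle a-w,v-w\rangle\le0\}.
$$

Always $S\subseteq H_i(u)$. We call $w$ *admissible* if $S\subseteq W(w)$. The point $a$ is admissible.

**Lemma 3.1.**

(i) *If $\Pi\supseteq S$ is closed and convex, then $P_\Pi(a)$ is admissible.*

(ii) *If $v\in W(w)$, then $\|v-w\|^2\le\|v-a\|^2-\|w-a\|^2$.*

(iii) *The admissible points form a convex set contained in the ball of radius $D$ about $a$.*

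**Proof.** Part (i) is the variational inequality for the projection, and (ii) follows by expanding $\|v-a\|^2$. For fixed $v\in S$, the inequality $\langle w-a,w-v\rangle\le0$ describes a ball in $w$, which gives convexity. Taking $v=P_S(a)$ in (ii) gives the bound. $\square$

The procedure below moves a point $w$ by projections and averages its values over a time interval $[0,1]$. The function $g_i$ has its own time step $h_i$. If that step proves too long, the interval is repeated, but the progress made by $w$ is kept.

**Procedure P.** The input consists of tolerances $\delta_0,\dots,\delta_p>0$ and an admissible point $w$; by default $w=a$. Set $r=1$.

*Sweep.* Set $h_0=\dots=h_p=1$ and compute $z=\mathrm{Advance}(0,1,w,X)$. If now $\|w-a\|\le r$, return $z$. Otherwise double $r$ and make another sweep.

The variables $w,h_0,\dots,h_p$ are global. The arguments of the following routine are passed by value, and its other variables are local.

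*Routine* $\mathrm{Advance}(t,h,z,\Pi)$.

*Step 1.* Put

$$
J=\{i:h_i=h\},\qquad v=w,\qquad \tau=1-\frac{t^2}{(t+h)^2},\qquad u=(1-\tau)z+\tau v .
$$

If $J=\emptyset$, put $\Pi'=\Pi$. Otherwise evaluate $g_i$ at $u$ for $i\in J$, and set

$$
\Pi'=\Pi\cap W(v)\cap\bigcap_{i\in J}H_i(u),\qquad w\leftarrow P_{\Pi'}(a).
$$

*Step 2.* If $h_i\ge h$ for all $i$, put $z^+=(1-\tau)z+\tau w$. Otherwise compute, in this order,

$$
z'=\mathrm{Advance}(t,h/2,z,\Pi'),\qquad z^+=\mathrm{Advance}(t+h/2,h/2,z',\Pi').
$$

*Step 3.* Put $\Delta=\|w-a\|^2-\|v-a\|^2$. For each $i\in J$, test whether

$$
(t+h)^2\big[g_i(z^+)-g_i(u)-\langle\xi_i(u),z^+-u\rangle\big]\le\frac{\delta_i}{2}\Big(h+\frac{\Delta}{r^2}\Big). \tag{4}
$$

If all tests succeed, return $z^+$. Otherwise halve $h_i$ for each $i$ that failed, and go to Step 1 with the same $t,h,z,\Pi$ and the current $w$.

One execution of Steps 1–3 is called a *pass* of length $h$. In every call, $h$ is a power of $1/2$ and $t+h\le1$.

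**Lemma 3.2.**

(i) *The point $w$ remains admissible, and $\|w-a\|$ never decreases. During a call, $w\in\Pi$.*

(ii) *In a pass that reaches Step 3, $z^+=(1-\tau)z+\tau\bar w$, where $\bar w\in\Pi'$ is a convex combination of values taken by $w$ in that pass. If $J\ne\emptyset$, then $\|z^+-u\|\le\tau\sqrt\Delta$.*

(iii) *All points $z,u,z^+$ are admissible.*

(iv) *Each $\Pi'$ is an intersection of at most $2p+2$ halfspaces.*

**Proof.** (i) We argue by induction over the operations. Each $\Pi'$ contains $S$, so the new $w$ is admissible. It lies in $W(v)$, where $v$ is the old $w$, so $\|w-a\|$ does not decrease. After Step 1 we have $w\in\Pi'\subseteq\Pi$, and all projections in Step 2 are onto subsets of $\Pi'$.

(ii) The asserted identity is

$$
(t+h)^2z^+=t^2z+\big((t+h)^2-t^2\big)\bar w .
$$

It holds with $\bar w=w$ when Step 2 makes no calls. Otherwise it follows by adding the identities for the last passes of the two calls. All values of $w$ involved lie in $\Pi'$, and by (i) none is farther from $a$ than the current $w$. If $J\neq\emptyset$, then $\bar w\in W(v)$, so Lemma 3.1(ii) gives $\|\bar w-v\|^2\le\Delta$. Finally, $z^+-u=\tau(\bar w-v)$.

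(iii) These points are convex combinations of values of $w$.

(iv) If $i\in J$ in a pass of length $h$, then $h_i=h$ until that pass reaches Step 3. Hence $i$ belongs to no set $J$ of a pass nested inside it. The sets $J$ of nested passes are therefore disjoint, and a nonempty $J$ adds $|J|+1\le2|J|$ halfspaces. $\square$

By (iv), each projection reduces to a quadratic program in at most $2p+2$ nonnegative variables. Define

$$
N_i(r)=\big(M_ir^{1+\nu_i}/\delta_i\big)^{2/(1+3\nu_i)},\qquad n_i=\max\{1,32N_i(r)\}.
$$

**Proposition 3.1.** *Every sweep is finite and evaluates $g_i$ at most $4(2p+3)n_i$ times.*

**Proof.** Consider a test (4), and omit the index $i$. We have $\tau\le2h/(t+h)$ and $t+h\le1$. By (3) and Lemma 3.2, the left-hand side of (4) is at most

$$
\begin{aligned}
M(2h)^{1+\nu}\Delta^{\frac{1+\nu}2}
&=M(2r)^{1+\nu}h^{\frac{1+3\nu}2}\cdot h^{\frac{1-\nu}2}\Big(\frac{\Delta}{r^2}\Big)^{\frac{1+\nu}2}\\
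&\le M(2r)^{1+\nu}h^{\frac{1+3\nu}2}\Big(h+\frac\Delta{r^2}\Big).
\end{aligned}
$$

The last step is the weighted arithmetic–geometric mean inequality. The test can therefore fail only if

$$
1/h<\big(2^{2+\nu}Mr^{1+\nu}/\delta\big)^{2/(1+3\nu)}\le16N(r).
$$

Consequently $1/h_i\le n_i$ throughout the sweep. A call of length $h$ is made only when some $h_i\le h$, so the recursion has bounded depth.

A failed pass of length $2^{-l}$ lowers some $h_i$ from $2^{-l}$ for the rest of the sweep. The whole sweep thus contains at most $p+1$ failed passes of that length, and so it is finite. Let $\pi_l$ count all passes of length $2^{-l}$. Each pass makes at most two calls, and each call has exactly one successful pass. Hence

$$
\pi_0\le p+2,\qquad \pi_l\le2\pi_{l-1}+p+1 .
$$

By induction, $\pi_l\le(2p+3)2^l-(p+1)$.

The function $g_i$ is evaluated only in passes with $2^l\le n_i$, and at most twice in each. Summing over these $l$ gives the bound. $\square$

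**Proposition 3.2.** *Suppose that $h_i\le h$ at the start of a call $\mathrm{Advance}(t,h,z,\Pi)$. Let $\Gamma$ be the increase of $\|w-a\|^2$ during the call. Then the output satisfies*

$$
(t+h)^2g_i(z^+)\le t^2g_i(z)+\frac{\delta_i}2\Big(h+\frac\Gamma{r^2}\Big). \tag{5}
$$

**Proof.** We use induction from the shortest calls upward, and consider the last pass of the call.

*Case 1: $i\in J$.* Let $\hat g=g_i(u)+\langle\xi_i(u),\cdot-u\rangle$. Since $\bar w\in H_i(u)$ and $\hat g\le g_i$,

$$
\hat g(z^+)=(1-\tau)\hat g(z)+\tau\hat g(\bar w)\le(1-\tau)g_i(z).
$$

Multiply by $(t+h)^2$ and add (4). Since $\Delta\le\Gamma$, we obtain (5).

*Case 2: $i\notin J$.* Then $h_i\le h/2$, so Step 2 makes two calls, and the induction hypothesis applies to both. Adding their inequalities gives (5). $\square$

**Theorem 3.1.** *Let $\bar D=\max\{1,D\}$. Procedure P terminates with an admissible point $z$ such that $g_i(z)\le\delta_i$ for all $i$. For every $i$, the number of evaluations of $g_i$ is at most*

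$$
4(2p+3)\big(2+\log_2\bar D+256N_i(\bar D)\big). \tag{6}
$$

**Proof.** Since $\|w-a\|\le D$, the procedure stops with $r\le2\bar D$, after at most $2+\log_2\bar D$ sweeps. In the last sweep, (5) with $t=0$ and $h=1$ gives

$$
g_i(z)\le\tfrac{\delta_i}{2}\big(1+\|w-a\|^2/r^2\big)\le\delta_i .
$$

The exponent of $r$ in $N_i(r)$ lies in $[1,2]$. The sum of $N_i(r)$ over all sweeps is therefore at most $2N_i(2\bar D)\le8N_i(\bar D)$. Now apply Proposition 3.1. $\square$

For a problem known to be feasible, the procedure alone suffices.

**Corollary 3.1.** *Let the SFP be feasible, and take $a=z^0$, $g_0=f$ and $g_i=c_i$ for $i\ge1$. Run Procedure P repeatedly with tolerances tending to zero, starting each run from the $w$ left by the previous one. Then the sequence of all points $w,u,z^+$ generated converges in norm to $z^*$.*

**Proof.** Here $S=\Omega^*$. The outputs are admissible, so they converge to $z^*$ by Lemma 2.1. Each output is no farther from $a$ than the $w$ at the end of its run. Hence the nondecreasing quantity $\|w-a\|\le R$ tends to $R$. Lemma 3.1(ii) gives $\|w-z^*\|^2\le R^2-\|w-a\|^2\to0$. The other points are convex combinations of values of $w$ from the same run. $\square$

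## 4. The algorithm and its convergence

When $d$ is unknown, we add one variable that absorbs the error in a guessed level. For $\ell\in\mathbb R$ and $\varepsilon,\sigma>0$, let $\mathrm{Lift}(\ell,\varepsilon,\sigma)$ be the output $(z,s)$ of Procedure P in $X=Z\times\mathbb R$, with $a=(z^0,0)$ and

$$
g_0(z,s)=f(z)-\ell-\varepsilon s,\quad\delta_0=\varepsilon;\qquad g_i(z,s)=c_i(z),\quad\delta_i=\sigma\quad(i\ge1).
$$

**Algorithm 1.** Let $z^0\in Z$ be arbitrary. Put $\varepsilon_k=2^{-k}$ for $k\ge0$, $\varphi_0=0$ and $b=1$. For $k=1,2,\dots$, set

$$
\sigma_k=\frac{\varepsilon_k}{\sqrt{\max\{\varphi_{k-1},0\}+\varepsilon_k}}
$$

and carry out the following two steps.

*Step 1.* Compute $(z,s)=\mathrm{Lift}(\varphi_{k-1}-b\varepsilon_k,\varepsilon_k,\sigma_k)$. If $s<1$, double $b$ and repeat this step. Otherwise set

$$
\varphi_k=\varphi_{k-1}+(s-b)\varepsilon_k .
$$

*Step 2.* Put

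$$
\kappa_k=1+\max_{0\le i\le j\le k}\frac{\varphi_j-\varphi_i}{\varepsilon_i},\qquad \ell_k=\varphi_k+\kappa_k\varepsilon_k .
$$

Let $z^k$ be the first component of $\mathrm{Lift}(\ell_k,\varepsilon_k,\sigma_k)$.

The value of $b$ is never reset. Step 1 estimates $d^2$, somewhat as in Morrison's method [14]. Step 2 compares the estimates made at different accuracies, as in Lepskii's adaptation rule. It learns a margin that eventually places the level at or above $d^2$, while staying within $O(\varepsilon_k)$ of it.

**Lemma 4.1.** *Let $e=(d^2-\ell)/\varepsilon$. The lifted set $S$ is nonempty, and $D^2\le R^2+\max\{e,0\}^2$. The point $(z,s)=\mathrm{Lift}(\ell,\varepsilon,\sigma)$ satisfies:*

(i) *$c_i(z)\le\sigma$ for $i\ge1$, $f(z)\le\ell+\varepsilon(s+1)$ and $|s|\le D$;*

(ii) *$s(s-e)\le R^2/4$;*

(iii) *$e-s\le1+2\lambda d\sigma/\varepsilon$;*

(iv) *if $e\le0$, then $\langle z-z^0,z-z^*\rangle\le0$.*

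**Proof.** The set $S$ contains $(z^*,s')$ for every $s'\ge e$, which gives the bound on $D$. Part (i) follows from Theorem 3.1 and Lemma 3.1(iii). Admissibility gives

$$
\langle z-z^0,z-z^*\rangle+s(s-s')\le0\qquad(s'\ge e).
$$

The first term is at least $-R^2/4$, so $s'=e$ yields (ii). The choice $s'=0$ yields (iv).

By (2), $\|Bz\|\ge d-\lambda\sigma$. Hence $f(z)\ge d^2-2\lambda d\sigma$; this is trivial if $d<\lambda\sigma$. Combining it with (i) gives (iii). $\square$

We can now prove the main result. Fix any number

$$
K\ge\max\{R^2,\ d^2,\ 16(1+\lambda)^2\}.
$$

It is not an input of the algorithm.

**Theorem 4.1.** *Assume (H1) and (H2). Then Algorithm 1 is well defined, and the following statements hold.*

(a) *The sequence $\{z^k\}$ converges in norm to $z^*=P_{\Omega^*}(z^0)$. In particular, if the SFP is feasible, $\{x^k\}$ converges to one of its solutions.*

(b) *Let each $c_i$ be $(\nu_i,M_i)$-regular on the ball of radius $11K$ about $z^0$. For every $\eta\in(0,1]$ there is an index $k(\eta)$ such that $z^k$ is an $\eta$-solution for all $k\ge k(\eta)$. The first $k(\eta)$ iterations use at most*

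$$
\Lambda\sqrt{\frac{1+\|A\|^2}{\eta(d+\eta)}}\quad\text{products with $A$ and $A^*$,} \tag{7}
$$

*and, for each $i$, at most*

$$
\Lambda\Big(\log\frac2\eta+\Big(\frac{M_i}{\eta}\Big)^{2/(1+3\nu_i)}\Big)\quad\text{evaluations of }c_i . \tag{8}
$$

*The constant $\Lambda$ depends only on $p$ and $K$.*

**Proof.** Put $\omega_k=\varepsilon_k/\sqrt{d^2+\varepsilon_k}$. Then

$$
\tfrac12\le\omega_{k+1}/\omega_k\le\tfrac1{\sqrt2}. \tag{9}
$$

*The estimates $\varphi_k$.* We show by induction that Step 1 terminates, that $b<8K$, and that

$$
|\varphi_k-d^2|\le K\varepsilon_k . \tag{10}
$$

For $k=0$, (10) holds because $d^2\le K$. Assume it for $k-1$. Then $\varphi_{k-1}$ and $\max\{\varphi_{k-1},0\}$ are both within $2K\varepsilon_k$ of $d^2$. So each of the numbers $\max\{\varphi_{k-1},0\}+\varepsilon_k$ and $d^2+\varepsilon_k$ is at most $3K$ times the other, and

$$
\omega_k/\sqrt{3K}\le\sigma_k\le\sqrt{3K}\,\omega_k . \tag{11}
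$$

Since $d\omega_k\le\varepsilon_k$ and $\lambda\le\sqrt K/4$, Lemma 4.1(iii) shows that every call of Lift in iteration $k$ satisfies

$$
e-s\le1+2\lambda\sqrt{3K}\le K. \tag{12}
$$

In Step 1 we have $e=b+(d^2-\varphi_{k-1})/\varepsilon_k\in[b-2K,b+2K]$. By (12), $s\ge b-3K$, so the step ends as soon as $b\ge4K$. Thus $b<8K$ at all times.

At the end of the step $s\ge1$, so Lemma 4.1(ii) gives $s-e\le R^2/4\le K$. Since $\varphi_k-d^2=\varepsilon_k(s-e)$, this and (12) prove (10).

*Accuracy of $z^k$.* By (10), $1\le\kappa_k\le1+2K\le3K$. In Step 2 we therefore have $e\le K$ and $\ell_k\le d^2+4K\varepsilon_k$. In Step 1 we have $e\le10K$. Hence $D\le11K$ in every call of Lift. Lemma 4.1(i) now gives $f(z^k)\le d^2+16K\varepsilon_k$, so

$$
\|Bz^k\|-d\le\frac{16K\varepsilon_k}{\sqrt{d^2+16K\varepsilon_k}+d}\le16K\omega_k .
$$

By (11) and (2), we also have $c_i(z^k)\le\sigma_k\le K\omega_k$ and $d-\|Bz^k\|\le\lambda\sigma_k\le K\omega_k$. Thus

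$$
z^k\text{ is a }16K\omega_k\text{-solution}. \tag{13}
$$

*Convergence.* The sequence $\{\kappa_k\}$ is nondecreasing and bounded; let $\kappa_\infty$ be its limit. Fix $i$ in the definition of $\kappa_k$, take $j=k$, and let $k\to\infty$. Since $\varphi_k\to d^2$,

$$
\kappa_\infty\ge1+(d^2-\varphi_i)/\varepsilon_i\qquad\text{for every } i .
$$

For all large $k$ it follows that

$$
\kappa_k\ge\kappa_\infty-1\ge(d^2-\varphi_k)/\varepsilon_k,
$$

that is, $\ell_k\ge d^2$. Lemma 4.1(iv) then gives $\langle z^k-z^0,z^k-z^*\rangle\le0$. Together with (13) and Lemma 2.1, this proves (a).

*Counting evaluations.* Let $k=k(\eta)$ be the first index with $16K\omega_k\le\eta$. We have $k\ge1$, because $\omega_0\ge1/\sqrt{2K}$. By (9) and (13), $z^k$ and all later iterates are $\eta$-solutions, and $\omega_k\ge\eta/(32K)$. Since $\sqrt{d^2+\varepsilon_k}\ge\max\{d,\omega_k\}$,

$$
\varepsilon_k=\omega_k\sqrt{d^2+\varepsilon_k}\ge\frac{\omega_k(d+\omega_k)}2\ge\frac{\eta(d+\eta)}{2(32K)^2}. \tag{14}
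$$

In particular, $k=O(\log(2/\eta))$. Here and below, the implied constants depend only on $p$ and $K$.

Each iteration calls Lift at most $2+\log_2(8K)$ times, always with $\bar D\le11K$. The lifted function $g_0$ is $(1,\|B\|^2)$-regular, and $\|B\|\ge1$. By (6), iteration $j$ makes $O(\|B\|\varepsilon_j^{-1/2})$ products. The sum over $j\le k$ is $O(\|B\|\varepsilon_k^{-1/2})$, and (14) gives (7).

Let $\beta_i=2/(1+3\nu_i)\in[\frac12,2]$. By (6) and (11), iteration $j$ evaluates $c_i$ at most $O(1+(M_i/\omega_j)^{\beta_i})$ times. By (9), the sum over $j\le k$ is $O(k+(M_i/\omega_k)^{\beta_i})$. This gives (8) and completes the proof. $\square$

## 5. Lower bounds

The constructions in this section adapt the resisting-oracle arguments of Nemirovski [3] and of Guzmán and Nemirovski [9]. We include proofs because the gap $d$ and the multiplier have to be controlled.

**Proposition 5.1.** *Let $d\ge0$ and $\eta>0$, let $N\ge0$ be an integer, and let $\mathcal H_1,\mathcal H_2$ have dimension at least $2N+3$. Consider problems satisfying (H1) and (H2) with gap $d$, $R\le1$ and $\lambda\le1$.*

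(i) *Let $L>0$. Suppose that a deterministic method knows all data except $A$, and finds an $\eta$-solution within $N$ products whenever $\|A\|\le L$. Then*

$$
N+1\ge\frac{L}{4\sqrt{\eta(d+\eta)}} .
$$

(ii) *Let $\nu\in[0,1]$ and $M>0$. Suppose that a deterministic method knows all data except $c_1$, and finds an $\eta$-solution within $N$ evaluations of $c_1$ whenever $c_1$ is $(\nu,M)$-regular on $Z$. Then*

$$
N+1\ge\Big(\frac{M}{32\eta}\Big)^{2/(1+3\nu)} .
$$

**Proof.** Put $T=N+1$. We may assume that the method makes exactly $N$ queries.

(i) For orthonormal vectors $e_1,\dots,e_T\in\mathcal H_1$ and $u_0,\dots,u_T\in\mathcal H_2$, and with $u_{T+1}=0$, define

$$
Ax=\frac L2\sum_{j=1}^T\langle e_j,x\rangle(u_j-u_{j+1}),\qquad q=\frac{L}{2\sqrt T}\,u_1 .
$$

Take $p=1$, $c_1(x,y)=\|y-q-du_0\|$ and $z^0=(0,q+du_0)$. Then $\|A\|\le L$, and the unit vector $T^{-1/2}\sum_je_j$ solves $Ax=q$. Moreover,

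$$
\|Ax-q-du_0\|^2=\|Ax-q\|^2+d^2 .
$$

Hence the gap is $d$, $R\le1$, and (2) holds with $\lambda=1$.

Fix $u_0$ and $u_1$ in advance. On receiving the $j$th query, choose $e_j$ and $u_{j+1}$ orthogonal to all queries made so far in their respective spaces. The answer then depends only on vectors already chosen. Finally, choose $e_T$ orthogonal to all queries in $\mathcal H_1$ and to the output $x$. Then

$$
\Big\langle Ax-q,\sum_{j=1}^Tu_j\Big\rangle=-\frac{L}{2\sqrt T},\qquad\text{so}\qquad\|Ax-q\|\ge\frac L{2T}.
$$

An $\eta$-solution satisfies $\|Ax-q-du_0\|\le d+2\eta$, that is, $\|Ax-q\|^2\le4\eta(d+\eta)$. This proves (i).

(ii) Take $A=0$, $c_2(x,y)=d-\langle u_0,y\rangle$ and $z^0=(0,du_0)$, where $u_0$ is a unit vector. Let $x_1,\dots,x_N$ be the first components of the queries, and let $x_T$ be that of the output. Choose orthonormal vectors $e_j$ successively, with $e_j\perp x_1,\dots,x_j$. With $\mu=1/(8T^{3/2})$, put

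$$
G(x)=\max_{1\le j\le T}\{\langle e_j,x\rangle-4\mu(j-1)\},\qquad G_\mu(x)=\min_v\Big\{G(v)+\frac{\|v-x\|^2}{2\mu}\Big\},
$$

and define $c_1(x,y)=\frac12M\mu^\nu\big(G_\mu(x)+T^{-1/2}\big)$.

Since $G$ is $1$-Lipschitz, the minimizing $v$ lies within $\mu$ of $x$, and $G-\mu/2\le G_\mu\le G$. Also,

$$
\|\nabla G_\mu(x)-\nabla G_\mu(x')\|\le\min\{2,\|x-x'\|/\mu\}\le2(\|x-x'\|/\mu)^\nu ,
$$

so $c_1$ is $(\nu,M)$-regular.

On the ball of radius $2\mu$ about $x_j$, no piece of $G$ with index above $j$ exceeds the $j$th piece. The answer at $x_j$ therefore depends only on $e_1,\dots,e_j$, and the construction is consistent.

The unit vector $-T^{-1/2}\sum_je_j$ belongs to $C$. Hence the gap is $d$, $R\le1$, and (2) holds with $\lambda=1$. At the output,

$$
c_1\ge\tfrac12M\mu^\nu\big(T^{-1/2}-4\mu T\big)\ge\tfrac1{32}MT^{-(1+3\nu)/2}.
$$

This must be at most $\eta$, which proves (ii). $\square$

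Thus (7) has the optimal joint dependence on $\eta$, $d$ and $\|A\|$, for $\|A\|\ge1$ and $d$ in a bounded range. The bound (8) has the optimal dependence on $M_i/\eta$, apart from its additive logarithm. Each lower bound holds even when access to all the other data is free.

## 6. Concluding remarks

Theorem 4.1 extends the convergence theorem of Qu and Xiu to Hilbert spaces and to infeasible problems that have a least-squares solution and a Lagrange multiplier. It identifies the limit, and it attains the optimal order for the operator and for every constraint simultaneously. Example 2.1 shows that their algorithm had to be changed for this purpose.

The result has some limits. In the infeasible case, convergence is proved for the outer iterates, and not for the trial points inside Procedure P. The rates concern the residual and the constraint values, not $\|z^k-z^*\|$, and the index $k(\eta)$ depends on unknown constants. The dependence of $\Lambda$ on $p$ and $K$ is not claimed to be optimal. Infeasible problems that violate (H2) are not covered, and the method has not been tested numerically.
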